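\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\I{{\mathbb I}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\W{{\mathbb W}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Regressions of real order and the Marchenko--Pastur law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $\X,\Y$ be free and positive, not both scalar, with atoms at zero of total mass less than one. Put $\V=\X+\Y$ and $\U=\V^{-1/2}\X\V^{-1/2}$. We prove that if the conditional moments of $\U$ of orders $1$ and $r$ given $\V$ are constant for some $r\in[-2,3]\setminus\{0,1\}$, then $\X$ and $\Y$ have Marchenko--Pastur distributions. The case $r=-1$ was known. No moments of $\X$ or $\Y$ are assumed. If $\X$ and $\Y$ are moreover free regular, then any two distinct nonzero orders $r\le 1\le s$ suffice, and each regression can be replaced by the vanishing of a single covariance.
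\end{abstract}
\maketitle

\section{Introduction}

Many characterizations by independence remain true when independence is replaced by freeness. Often the hypothesis can also be reduced to the constancy of two regressions. This paper asks which two regressions will do in the free Lukacs theorem.

Lukacs \cite{Lukacs} showed that, for independent positive nondegenerate $X$ and $Y$, independence of $V=X+Y$ and $U=X/V$ forces gamma laws. Constancy of the conditional moments of $U$ given $V$ of orders $1$ and $2$ is already enough \cite{LahaLukacs}. Weso\l owski \cite{Wesol} proved the same for orders $1$ and $-1$.

For free $\X$ and $\Y$ one takes $\V=\X+\Y$ and $\U=\V^{-1/2}\X\V^{-1/2}$. Freeness of $\U$ and $\V$ for Marchenko--Pastur summands was proved in \cite{SzpLuk}; see \cite{SzpWes} for a short proof and \cite{EHH} for a multivariate version. In the converse direction, Bo\.zejko and Bryc \cite{BoBr} studied the regressions of $\X$ and $\X^2$ on $\V$. Ejsmont \cite{Ejs} considered polynomials of degree three, and Ejsmont, Franz and Szpojankowski \cite{EFS} admitted unbounded variables with finite variance. The result closest to ours is due to Szpojankowski \cite{Szp}: for bounded $\X,\Y$ with $\X$ strictly positive, constancy of $\varphi(\U|\V)$ and $\varphi(\U^{-1}|\V)$ characterizes the Marchenko--Pastur law. These two conditions are equivalent to conditions on $\X$ and $\X^{-1}$. There is no such reduction for other powers, since already $\U^2=\V^{-1/2}\X\V^{-1}\X\V^{-1/2}$.

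We prove two extensions of the theorem of \cite{Szp}. In both, $\X$ and $\Y$ are free, positive, possibly unbounded and not both scalar, and their atoms at zero have total mass less than one. Theorem \ref{T1} replaces the order $-1$ by any $r\in[-2,3]\setminus\{0,1\}$, and also allows $\log\U$ and $\U\log\U$. Theorem \ref{T2} assumes in addition that $\X$ and $\Y$ are free regular, and then needs no regression hypothesis. It is enough that a concave and a convex function of $\U$, both strictly increasing and one of them strictly concave or convex, be uncorrelated with one resolvent of $\V$. This covers all distinct nonzero orders $r\le1\le s$.

The proofs start from a formula for the trace of a product of two resolvents. It is a form of Voiculescu's bi-free convolution formula \cite{Voi}, written with subordination functions in \cite[(4)]{BBGS}. The use of subordination in regression problems comes from \cite{EFS}. From this formula we derive a convex ordering, which gives Theorem \ref{T2}. For Theorem \ref{T1} we count the zeros of an auxiliary function, and find that the regressions force the analytic property on which Theorem \ref{T2} rests.

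Section 2 contains the notation and two lemmas. The theorems are stated and proved in Section 3.

\section{Preliminaries}

Let $(\mathcal A,\varphi)$ be a $W^*$-probability space with a faithful normal tracial state. Random variables are self-adjoint operators affiliated with $\mathcal A$, and $\mu_\X$ is the distribution of $\X$. We call $(\X,\Y)$ \emph{admissible} if $\X$ and $\Y$ are free, positive, not both scalar, and
\begin{equation}\label{atoms}
\mu_\X(\{0\})+\mu_\Y(\{0\})<1 .
\end{equation}
The relation $\varphi(f(\U)|\V)=d\,\I$ means that $f(\U)$ is integrable and $\varphi(f(\U)h(\V))=d\,\varphi(h(\V))$ for bounded Borel $h$. We write $\C^\pm$ for the open upper and lower half-planes, and $h[s,t]$, $h[s,t,w]$ for divided differences.

For positive $\X\neq0$, the function $\Gamma_\X(a)=\varphi((\X+a)^{-1})$ maps $(0,\infty)$ decreasingly onto $(0,\ell_\X)$, where $\ell_\X=\varphi(\X^{-1})\le\infty$. Define $B_\X$ on $[0,\ell_\X)$ by $B_\X(0)=0$ and
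$$B_\X(\Gamma_\X(a))=\varphi\big(\X(\X+a)^{-1}\big)=1-a\Gamma_\X(a).$$
In terms of the $r$-transform, $B_\X(u)=u\,r_\X(-u)$. This function is real analytic on $(0,\ell_\X)$, determines $\mu_\X$, and satisfies $B_{s\X}(u)=B_\X(su)$. The Marchenko--Pastur law $\nu(\lambda,\alpha)$ corresponds to $\lambda\alpha u/(1+\alpha u)$. The resolvent identity gives
\begin{equation}\label{dd}
B_\X[\Gamma_\X(a),\Gamma_\X(b)]=\frac{\varphi\big(\X(\X+a)^{-1}(\X+b)^{-1}\big)}{\varphi\big((\X+a)^{-1}(\X+b)^{-1}\big)} .
\end{equation}
The right side is positive, and it is nondecreasing in $a$ by Chebyshev's association inequality. So $B_\X$ is increasing and concave. Note also that the right side divided by $b$ decreases in $b$.

We say that $\X$ is \emph{of Pick type} if $B_\X$ continues to a holomorphic map $\C^+\to\C^+$. The Nevanlinna representation of $B_\X(-1/\zeta)$, which tends to $0$ as $\zeta\to-\infty$, then reads
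\begin{equation}\label{pick}
B_\X(u)=\int_{[-1/\ell_\X,\infty)}\frac{u}{1+xu}\,\pi_\X(dx),\qquad \pi_\X\ge0,\quad\int\frac{\pi_\X(dx)}{1+|x|}<\infty .
\end{equation}
A law is \emph{free regular} if it is freely infinitely divisible and all its free convolution powers are carried by $[0,\infty)$. These are the laws with a representation \eqref{pick} in which $\pi_\X$ is carried by $[0,\infty)$ \cite{AHS}. In particular, nonzero free regular variables are of Pick type.

For a measure $\rho$ on $[0,1]$ put $\hat\rho(\tau)=\int(t+\tau)^{-1}\rho(dt)$.

\begin{lemma}\label{L1}
Let $(\X,\Y)$ be admissible and $\V=\X+\Y$. Then $\gamma=\varphi(\V^{-1})<\min(\ell_\X,\ell_\Y)$, so $\U=\V^{-1/2}\X\V^{-1/2}$ is defined and $0\le\U\le\I$. For $z,\tau>0$ put $u=\Gamma_\V(z)$, $c=\varphi(\U)$, $\mu=\mu_\U$, and
$$\mu_z(A)=u^{-1}\varphi\big(1_A(\U)(\V+z)^{-1}\big),\qquad \sigma(A)=\varphi\big(1_A(\U)\V^{-1}\big),$$
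$$\gamma_\tau=\hat\sigma(\tau),\qquad p=(1+\tau)\gamma_\tau,\qquad q=\tau\gamma_\tau,\qquad n=\int\frac{t(1-t)}{t+\tau}\,\mu(dt).$$
\begin{enumerate}
\item[(i)] $B_\X(u)=\varphi(\U\V(\V+z)^{-1})$ and $B_\X(u)+B_\Y(u)=1-zu$. Also $B_\X(\gamma)=c$ and $B_\Y(\gamma)=1-c$.
\item[(ii)] As $\tau$ runs over $(0,\infty)$, $p$ decreases from $\ell_\X$ to $\gamma$ and $q$ increases to $\gamma$. Moreover $B_\X(p)=c+n$, $B_\Y(q)=1-c-n$ and $n>0$.
\item[(iii)] With $E_\X=B_\X[u,p]$, $E_\Y=B_\Y[u,q]$ and $D=(1+\tau)E_\X+\tau E_\Y$,
$$\hat\mu_z(\tau)=k(\tau,u):=\frac{E_\X+E_\Y}{D}.$$
For $u=0$ one has $D=1/\gamma_\tau$ and $k_0(\tau):=k(\tau,0)=\hat\mu(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\X,\Y$ be bounded first. By the subordination theorem \cite{Biane}, for large $z$ the conditional expectations of $(\V+z)^{-1}$ given $\X$ and given $\Y$ are $(\X+\omega_1)^{-1}$ and $(\Y+\omega_2)^{-1}$, with scalars $\omega_j=z+O(1)$. Hence
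\begin{equation}\label{sub}
\begin{gathered}
u=\Gamma_\X(\omega_1)=\Gamma_\Y(\omega_2),\\
1-\omega_1u=\varphi\big(\X^{1/2}(\V+z)^{-1}\X^{1/2}\big),\qquad 1-\omega_2u=\varphi\big(\Y^{1/2}(\V+z)^{-1}\Y^{1/2}\big).
\end{gathered}
\end{equation}
The second line defines $\omega_1,\omega_2$ as analytic functions of $z>0$, with $\omega_j\ge z$ and $\omega_1+\omega_2=z+1/u$. Thus \eqref{sub} holds for all $z>0$.

Write $(\X+\omega_1)^{-1}=u(1+A_1)$ and $(\Y+\omega_2)^{-1}=u(1+A_2)$, so that $A_1,A_2$ are centered and free. As in \cite{Haa},
$$(\V+z)^{-1}=u(1+A_2)(1-A_1A_2)^{-1}(1+A_1).$$
For large $z$ this is $u$ times the sum of all alternating words in $A_1,A_2$. Expand the resolvent of $\W=(1+\tau)\X+\tau\Y$ at a large $w$ in the same way, marking the corresponding objects by primes. By freeness, the trace of a product of two such words vanishes unless their patterns are mirror images. In that case it is a product of factors $e_j=\varphi(A_jA_j')$. So $\Phi=\varphi((\V+z)^{-1}(\W+w)^{-1})$ satisfies
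$$\frac{uu'}{\Phi}=\frac{1-e_1e_2}{(1+e_1)(1+e_2)}=\frac1{1+e_1}+\frac1{1+e_2}-1 .$$
Put $p'=(1+\tau)u'$ and $q'=\tau u'$. Formula \eqref{dd} with $a=\omega_1$ and $b=\omega_1'/(1+\tau)$ gives
$$(1+e_1)^{-1}=p'\big(B_\X[u,p']+b\big)=p'B_\X[u,p']+1-B_\X(p'),$$
and similarly for $e_2$. Since $B_\X(p')+B_\Y(q')=1-wu'$, we get
\begin{equation}\label{two}
\Phi=\frac{u}{w+(1+\tau)B_\X[u,p']+\tau B_\Y[u,q']}.
\end{equation}
By analyticity this holds for all $z,w>0$.

In the unbounded case replace $\X,\Y$ by $\X1_{[0,N]}(\X)$ and $\Y1_{[0,N]}(\Y)$. The operators whose traces occur in \eqref{sub} and in $\Phi$ are bounded uniformly in $N$. They change by operators whose supports have trace tending to $0$. Hence \eqref{sub} and \eqref{two} pass to the limit.

Let $z\downarrow0$. If $u\to\infty$, then $\omega_1,\omega_2\to0$, and $1+zu=\omega_1\Gamma_\X(\omega_1)+\omega_2\Gamma_\Y(\omega_2)$ tends to the left side of \eqref{atoms}. This is impossible, so $\gamma<\infty$. If $\gamma=\ell_\X$, then $\omega_1\to0$, so $B_\X(u)\to1$ and $B_\Y(u)\to0$, which is impossible too. The same applies to $\ell_\Y$. Now (i) follows from \eqref{sub} and traciality.

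We have $\W=\X+\tau\V=\V^{1/2}(\U+\tau)\V^{1/2}$, so $\varphi(\W^{-1})=\gamma_\tau$, which tends to $\ell_\X$ as $\tau\downarrow0$. Applying (i) to the pair $((1+\tau)\X,\tau\Y)$ gives $p<\ell_\X$ and
$$B_\X(p)=(1+\tau)\varphi\big(\U(\U+\tau)^{-1}\big)=c+n=1-B_\Y(q).$$
The rest of (ii) follows from
\begin{equation}\label{pq}
p=\gamma+\int\frac{1-t}{t+\tau}\,\sigma(dt),\qquad q=\gamma-\int\frac{t}{t+\tau}\,\sigma(dt).
\end{equation}

Finally let $w\downarrow0$ in \eqref{two}. Then
$$zu/D=z\varphi\big((\U+\tau)^{-1}\V^{-1}(\V+z)^{-1}\big)=\gamma_\tau-u\hat\mu_z(\tau).$$
Since $\gamma_\tau D=pE_\X+qE_\Y$ and $zu=(p-u)E_\X+(q-u)E_\Y$, this is the first claim of (iii). The case $u=0$ follows from (ii).
\end{proof}

The second lemma is a standard consequence of the argument principle.

\begin{lemma}\label{L2}
Let $x_0\in\R$. Let $h$ be holomorphic in $\C^+$, continuous on $(\C^+\cup\R)\setminus\{x_0\}$, and nonzero on $\R\setminus\{x_0\}$. Assume $h(w)=O(|w|^a)$ at infinity and $h(w)=O(|w-x_0|^{-b})$ at $x_0$. Assume that the increments of $\arg h$ along $[x_0-R,x_0-1/R]$ and $[x_0+1/R,x_0+R]$ have sum $J(R)\le J+o(1)$ as $R\to\infty$. Then $h$ has at most $(J+\pi a+\pi b)/(2\pi)$ zeros in $\C^+$, counted with multiplicity.
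\end{lemma}

\begin{proof}
Take $x_0=0$. Let $N(R)$ count the zeros with $1/R<|w|<R$, and put $M(R)=\int_0^\pi\log|h(Re^{i\theta})h(e^{i\theta}/R)|\,d\theta$. The argument principle in integrated form (Littlewood's lemma) gives
$$2\pi\int_1^RN(s)\frac{ds}s=\int_1^RJ(s)\frac{ds}s+M(R)-M(1).$$
Here $M(R)\le\pi(a+b)\log R+O(1)$. Divide by $\log R$ and let $R\to\infty$.
\end{proof}

We shall also use two classical results. \emph{Rad\'o's theorem} \cite[Chapter 12]{Rudin} says that a continuous function on a domain which is holomorphic off its zero set is holomorphic. \emph{Strassen's theorem} \cite{Str} concerns probability measures $\rho,\rho'$ on $[0,1]$ with $\int h\,d\rho\le\int h\,d\rho'$ for all continuous increasing convex $h$. It provides classical random variables $T\sim\rho$ and $T'\sim\rho'$ with $\E(T'|T)\ge T$.

\section{Main Results}

We keep the notation of Lemma \ref{L1}. Put $f_r(t)=t^r$ for $r\ne0,1$, and $f_0(t)=\log t$, $f_1(t)=t\log t$.

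\begin{theorem}\label{T1}
Let $(\X,\Y)$ be admissible and $-2\le r\le3$. Assume that for some real $c$ and $d$
\begin{equation}\label{reg}
\varphi(\U|\V)=c\,\I,\qquad \varphi(f_r(\U)|\V)=d\,\I .
\end{equation}
Then $\X$ and $\Y$ have distributions $\nu(c\lambda,\alpha)$ and $\nu((1-c)\lambda,\alpha)$ for some $\lambda>1$ and $\alpha>0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $(\X,\Y)$ be admissible, with $\X,\Y$ free regular or, more generally, of Pick type. Let $f,g:[0,1]\to[-\infty,\infty]$ be continuous and finite on $(0,1)$, with $f(\U)$ and $g(\U)$ integrable. Assume one of the following:
\begin{enumerate}
\item[(a)] $f(t)=t$ and $g$ is strictly convex;
\item[(b)] $f$ and $g$ are strictly increasing, $f$ is concave, $g$ is convex, and at least one of them is strictly so.
\end{enumerate}
Suppose that for one $z>0$
\begin{equation}\label{cov}
\varphi\big(h(\U)(\V+z)^{-1}\big)=\varphi(h(\U))\,\varphi\big((\V+z)^{-1}\big)\qquad\text{for }h=f\text{ and }h=g .
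\end{equation}
Then the conclusion of Theorem \ref{T1} holds, with $c=\varphi(\U)$.
\end{theorem}

Case (b) includes $f(t)=t^r/r$ and $g(t)=t^s$ for all distinct nonzero $r\le1\le s$. We prove Theorem \ref{T2} first.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal S$ be the class of functions $\hat\rho$ with $\rho$ a nonzero finite positive measure on $[0,1]$. These are the functions holomorphic off $[-1,0]$ and real on $\R\setminus[-1,0]$ which vanish at infinity and map $\C^+$ to $\C^-$. We claim that for $x\ge-1/\ell_\X$ and $y\ge-1/\ell_\Y$ the six functions
\begin{equation}\label{six}
\frac{E_\X}D,\quad\frac{E_\Y}D,\quad\frac{\gamma_\tau}{1+xp},\quad\frac{p-\gamma}{1+xp},\quad\frac{\gamma_\tau}{1+yq},\quad\frac{\gamma-q}{1+yq}
\end{equation}
belong to $\mathcal S$.

The first two equal $1-\tau k$ and $(1+\tau)k-1$, which are the transforms of $t\mu_z(dt)$ and $(1-t)\mu_z(dt)$. For real $\tau\notin[-1,0]$ we have $0<p<\ell_\X$ and $0<q<\ell_\Y$. Indeed, for $\tau<-1$ this is Lemma \ref{L1}(ii) for the pair $(\Y,\X)$ at the point $-1-\tau$. So the remaining denominators do not vanish there. For $\tau\in\C^+$, \eqref{pq} gives $p\in\C^-$ and $q\in\C^+$. As $1+x\gamma>0$ and $1+y\gamma>0$, this settles the fourth and sixth functions. The third and fifth have reciprocals $1/\gamma_\tau+x(1+\tau)$ and $1/\gamma_\tau+y\tau$. These lie in $\C^+$, because $\im(1/\gamma_\tau)\ge\im\tau/\gamma$ by the Cauchy--Schwarz inequality. The claim is proved.

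Let $E_\X^0,E_\Y^0$ be the values of $E_\X,E_\Y$ at $u=0$. Put $A_\X=B_\X[0,\gamma]/B_\X[u,\gamma]$, define $A_\Y$ likewise, and let $\delta=A_\X-A_\Y$. By Lemma \ref{L1}(iii),
\begin{equation}\label{split}
\hat\mu-\hat\mu_z=\frac{\gamma_\tau}D\big(E_\X E_\Y^0-E_\Y E_\X^0\big)=S_\X+S_\Y-\delta S,
\end{equation}
where
$$S_\X=\frac{\gamma_\tau E_\Y}D(A_\X E_\X-E_\X^0),\qquad S_\Y=\frac{\gamma_\tau E_\X}D(E_\Y^0-A_\Y E_\Y),\qquad S=\frac{\gamma_\tau E_\X E_\Y}D .$$
By \eqref{pick}, $B_\X[u,w]=\int(1+xu)^{-1}(1+xw)^{-1}\pi_\X(dx)$. Symmetrizing a double integral, we obtain
$$A_\X E_\X-E_\X^0=\iint\frac{p-\gamma}{(1+xp)(1+x'p)}\,\Pi_\X(dx,dx'),$$
where
$$\Pi_\X(dx,dx')=\frac{u\,(x-x')^2\,\pi_\X(dx)\,\pi_\X(dx')}{2B_\X[u,\gamma]\,(1+xu)(1+x'u)(1+x\gamma)(1+x'\gamma)} .$$
The same formula holds for $E_\Y^0-A_\Y E_\Y$, with $\Pi_\Y$ in place of $\Pi_\X$, numerator $\gamma-q$, and $q$ in the denominator.

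Thus $S_\X+S_\Y$ is a positive mixture of products of three functions from \eqref{six}. Expanding $E_\X$ shows that $S$ is a positive mixture of products of two of them. Hence
$$S_\X+S_\Y=\int_{[0,1]^3}\frac{d\Xi}{(t_1+\tau)(t_2+\tau)(t_3+\tau)},\qquad S=\int_{[0,1]^2}\frac{d\Theta}{(t_1+\tau)(t_2+\tau)}$$
with positive measures $\Xi$ and $\Theta\neq0$. They are finite, because $S_\X+S_\Y=O(\tau^{-3})$ and $S=O(\tau^{-2})$. Moreover $\Xi=0$ only if $\pi_\X$ and $\pi_\Y$ are both point masses. Expanding \eqref{split} in powers of $1/\tau$ gives, for every polynomial $h$,
\begin{equation}\label{order}
\int h\,d(\mu-\mu_z)=\int h[t_1,t_2,t_3]\,d\Xi+\delta\int h[t_1,t_2]\,d\Theta .
\end{equation}

Bernstein polynomials preserve monotonicity and convexity. So if $\delta\ge0$, Strassen's theorem gives $T\sim\mu_z$ and $T'\sim\mu$ with $\E(T'|T)\ge T$. If $\delta\le0$, the same theorem after the change $t\mapsto1-t$ gives such a pair with $\E(T'|T)\le T$. By \eqref{order}, $\E(T'-T)=\delta\,\Theta([0,1]^2)$. Condition \eqref{cov} says that $\E f(T)=\E f(T')$ and $\E g(T)=\E g(T')$.

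In case (a) it follows at once that $\delta=0$. In case (b), $\delta>0$ would give $\E g(T')\ge\E g(\E(T'|T))>\E g(T)$. In the same way $\delta<0$ would give $\E f(T')<\E f(T)$. So $\delta=0$ in both cases, and $\E(T'|T)=T$. The strict Jensen inequality now yields $T'=T$, that is, $\mu_z=\mu$. Taking $h(t)=t^2$ in \eqref{order} gives $\Xi=0$.

Therefore $\pi_\X$ and $\pi_\Y$ are point masses, say at $x$ and $y$. Then $\delta=(x-y)u$, so $x=y=:\alpha$. Concavity of $B_\X$ gives $\alpha\ge0$, and $\alpha=0$ would make both variables scalar. So $\X$ and $\Y$ have laws $\nu(\lambda_1,\alpha)$ and $\nu(\lambda_2,\alpha)$. Finally, $B_\X(\gamma)=c$ and $B_\Y(\gamma)=1-c$ show that $\lambda=\lambda_1+\lambda_2>1$ and $\lambda_1=c\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
One of $\pm f_r$ is strictly convex. By Theorem \ref{T2}(a), it suffices to show that $\X$ and $\Y$ are of Pick type.

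Put $\ell=\ell_\X$ and $B=B_\X/c$. The first regression and Lemma \ref{L1}(i) give $B_\Y=(1-c)B$ on $(0,\gamma)$. So we have to continue $B$ to a holomorphic self-map of $\C^+$. Using $(1-c)B$ in place of $B_\Y$, we regard $E_\Y$, $D$ and $k(\tau,u)$ as defined for all $0\le u<\ell$. Since $f_r$ has constant sign, the second regression and monotone convergence give
\begin{equation}\label{mom}
\int f_r\,d\mu=\int f_r\,d\mu_z=d,\qquad\int f_r\,d\sigma=d\gamma .
\end{equation}

\medskip\noindent\emph{Step 1. An equation for $B$.}
We distinguish three cases, and in each we define a linear functional $L$ on functions $\psi$ of $\tau>0$.
\begin{itemize}
\item[(A)] For $-1<r<2$, let $L\psi=\int_0^\infty\tau^r\psi\,d\tau$.
\item[(B)] For $2\le r\le3$, put $\psi_\infty=\lim_{\tau\to\infty}\tau^3\psi$. Let $L\psi=\int_0^\infty\tau^{r-3}(\psi_\infty-\tau^3\psi)\,d\tau$ if $2<r<3$. Let $L\psi=\psi_\infty$ if $r=2$, and $L\psi=\lim_{\tau\to\infty}\tau(\psi_\infty-\tau^3\psi)$ if $r=3$.
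\item[(C)] For $-2\le r\le-1$, let $L\psi=\int_0^\infty\tau^r(\psi(0)-\psi(\tau))\,d\tau$ if $-2<r<-1$. Let $L\psi=\psi(0)$ if $r=-1$, and $L\psi=-\psi'(0)$ if $r=-2$.
\end{itemize}
Let $\rho$ be a signed measure on $[0,1]$ which integrates $f_r$. In cases (A) and (B) assume also that its mass and first moment are zero. Expanding $(t+\tau)^{-1}$ and evaluating beta integrals (elementary integrals for $r=0,1$) gives
$$L\hat\rho=\kappa\int f_r\,d\rho,$$
where $\kappa\neq0$ depends only on $r$, and $\kappa>0$ in cases (B) and (C). Taking $\rho=\mu_z-\mu$ we obtain
\begin{equation}\label{eq}
L\big(k(\cdot,u)-k_0\big)=0
\end{equation}
for $0<u<\gamma$.

We claim that the left side of \eqref{eq} is holomorphic near each $u_0\in(0,\ell)$, so that \eqref{eq} holds on all of $(0,\ell)$. We have $1/k=\tau+E_\X/(E_\X+E_\Y)$. The last fraction is holomorphic in $(1/\tau,u)$ near $(0,u_0)$, and equals $c$ when $1/\tau=0$. Thus $\tau^3(k-k_0)$ is holomorphic there.

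For complex $u$ near $u_0$, the ratio $B[u,w]/B[u_0,w]$ is close to $1$, uniformly in $w\in(0,\ell)$. Hence $|k(\tau,u)|\le2k(\tau,u_0)$. Next, $uk=\gamma_\tau-(1-B(u))/D$, and at $u_0$ we have $D\ge E_\X\ge\mathrm{const}/p$. So $k=O(\gamma_\tau)$ for $\tau\le1$. This proves the claim in cases (A) and (B), because
\begin{equation}\label{int}
\int_0^1\tau^r(\gamma_\tau+k_0)\,d\tau<\infty\qquad(r>-1).
\end{equation}
For $r>0$ this bound is trivial, and for $r\le0$ it follows from \eqref{mom}.

In case (C), \eqref{mom} shows that $\ell<\infty$ and that $L$ applies to $\gamma_\tau$, $n$ and $k_0$. Near $\tau=0$,
$$E_\X=\frac{c+n-cB(u)}{p-u},\qquad E_\Y=\frac{1-c-n-(1-c)B(u)}{q-u},$$
and $D$ stays away from $0$. So $k$ is a holomorphic function of $(\tau,n,\gamma_\tau,u)$ there, and the claim follows again.

\medskip\noindent\emph{Step 2. A function of two variables.}
Put $n_0=n(0+)$, $\beta_*=-c/n_0$ and $\beta(u)=1/(1-B(u))$. By Lemma \ref{L1}, $\beta(u)$ maps $(0,\gamma)$ increasingly onto $(1,\infty)$, and $(\gamma,\ell)$ increasingly onto $(-\infty,\beta_*)$. For independent variables $\zeta$ and $\beta$ define
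$$v=c+n\beta,\qquad m=\tau p,\qquad\Lambda=\tau+v+m\zeta,\qquad P=\frac{(1+p\zeta)(1+q\zeta)}\Lambda,$$
\begin{equation}\label{K}
K=-\gamma_\tau\zeta+P=k_0+\frac1{\tau(1+\tau)}\Big((1-\beta)n-\frac{v(1-v)}\Lambda\Big).
\end{equation}
The two expressions agree because $k_0=(c+n)/(1+\tau)+(1-c-n)/\tau$. For $\zeta=-1/u$ and $\beta=\beta(u)$ one finds
\begin{equation}\label{phys}
\begin{gathered}
v=\beta(p-u)E_\X,\qquad1-v=\beta(q-u)E_\Y,\qquad\Lambda=-\beta(p-u)(q-u)D/u,\\
P=\frac{B(u)-1}{uD},\qquad K=k(\tau,u).
\end{gathered}
\end{equation}

For $\zeta\in\C^+$, $\im\beta\ge0$ and $\beta\ne\beta_*$, set
$$H(\zeta,\beta)=L(K-k_0).$$
The following bounds are locally uniform in $\zeta$. They show that $H$ is continuous on this set and holomorphic on $\C^+\times\C^+$.

We have $\im\Lambda\ge m\im\zeta$ and $m\ge\gamma\tau$. Hence $|\Lambda|\gtrsim m+|v|$ and $|K|\lesssim1/\tau$. By \eqref{K}, $\tau^3(K-k_0)$ is holomorphic in $(1/\tau,\zeta,\beta)$ near $\tau=\infty$ whenever $1+\gamma\zeta\ne0$. Also
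\begin{equation}\label{beta}
K(\zeta,\beta)-K(\zeta,0)=-\frac{\beta nP(\zeta,0)}{\Lambda(\zeta,\beta)}=-\beta\,\frac{nP(\zeta,0)}{\Lambda(\zeta,0)}\Big(1-\frac{n\beta}{\Lambda(\zeta,\beta)}\Big).
\end{equation}
So $|K-k_0|\lesssim\min(\tau^{-1},(1+|\beta|)\tau^{-3})$ for $\tau\ge1$.

In case (A) with $r>0$, it follows that $H$ is continuous also at $\beta_*$, and $H=O(|\beta|^{r/2})$ at infinity.

In case (A) with $r\le0$, use $n_0|\beta-\beta_*|\le|v|+|\beta|(n_0-n)\le|v|+|\beta|\tau k_0$. For $\tau\le1$ this gives
$$|K|\lesssim\gamma_\tau+\frac{\gamma_\tau+|\beta|k_0}{|\beta-\beta_*|}.$$
By \eqref{int}, $H=O(|\beta-\beta_*|^{-1})$ at $\beta_*$ and $H=O(\log|\beta|)$ at infinity.

In case (B), $H$ is continuous also at $\beta_*$. For $\tau,|\beta|\ge1$ we have $|n\beta/\Lambda|\lesssim\min(1,|\beta|\tau^{-2})\le|\beta|^{1/2}/\tau$. By \eqref{beta}, $\psi=K-k_0$ then satisfies $|\psi_\infty|\lesssim|\beta|$ and $|\psi_\infty-\tau^3\psi|\lesssim|\beta|^{3/2}/\tau$. Thus $H=O(|\beta|^{3/2})$ at infinity.

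In case (C), \eqref{mom} gives
\begin{equation}\label{HC}
H=-\kappa d(1+\gamma\zeta)+LP .
\end{equation}
Here $n_0-n=O(\tau)$. So for $\tau\le1$ we have $|\Lambda|\gtrsim|\beta-\beta_*|$, and
$$|P(0)|\lesssim\frac1{|\beta-\beta_*|},\qquad|P(\tau)-P(0)|\lesssim\frac{(\tau+\ell-\gamma_\tau)(1+|\beta|)}{|\beta-\beta_*|^2}.$$
For $\tau\ge1$, $P$ is $O(1/\tau)$ and tends to $0$ as $\beta\to\infty$. Hence $H=O(|\beta-\beta_*|^{-2})$ at $\beta_*$, and $H\to-\kappa d(1+\gamma\zeta)$ as $\beta\to\infty$.

\medskip\noindent\emph{Step 3. For $\zeta\in\C^+$, the function $H(\zeta,\cdot)$ has no zeros on $\R\setminus\{\beta_*\}$, and at most one zero in $\C^+$, counted with multiplicity.}
Let $\beta$ be real. If $\beta=\beta(u)\notin[\beta_*,1]$, put $\zeta_0=-1/u$. If $\beta\in[\beta_*,1]$, put $\zeta_0=-1/\ell$; in this case $0<v<1$ and $\Lambda(\zeta_0,\beta)\ge v$. Define
$$W=\frac{v(1-v)}{\tau(1+\tau)\Lambda(\zeta_0,\beta)},\qquad\zeta_\tau=-\frac{\tau+v}m,\qquad H_0(\beta)=L\big(K(\zeta_0,\beta)-k_0\big).$$
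For $\beta=\beta(u)$, \eqref{phys} gives
$$W=-\frac{\beta uE_\X E_\Y}{\tau(1+\tau)D},$$
which also defines $W$ where $\Lambda(\zeta_0,\beta)=0$, and \eqref{eq} gives $H_0(\beta)=0$. Let $\epsilon=1$ for $\beta\le1$ and $\epsilon=-1$ for $\beta>1$. Then $\epsilon W>0$ in all cases, and \eqref{K} yields
\begin{equation}\label{Q}
Q:=\frac{H(\zeta,\beta)}{\epsilon(\zeta-\zeta_0)}=\frac{H_0(\beta)}{\zeta-\zeta_0}+L\Big(\frac{\epsilon W}{\zeta-\zeta_\tau}\Big).
\end{equation}

Let $\vartheta(\beta)\in(0,2\pi)$ be the argument of $\epsilon(\zeta-\zeta_0)$. Put $\vartheta_1=\arg(\zeta+1/\gamma)$ and $\vartheta_2=\arg(\zeta+1/\ell)$, so $0<\vartheta_1<\vartheta_2<\pi$. Then $\vartheta$ increases from $\vartheta_1$ to $\vartheta_2$ on $(-\infty,\beta_*)$, equals $\vartheta_2$ on $[\beta_*,1]$, and increases from $\pi$ to $\pi+\vartheta_1$ on $(1,\infty)$. Below we confine $\arg H$ to intervals of length $\pi$. At the junctions these intervals shift by less than $\pi$, so they describe one continuous branch of the argument wherever $H$ is continuous.

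\smallskip\emph{Case (A).} For $\beta\notin[\beta_*,1]$, \eqref{Q} gives $\im Q<0$, so $\arg H\in(\vartheta-\pi,\vartheta)$. For $\beta\in[\beta_*,1]$ we have $\im K>0$ by \eqref{K}, so $\arg H\in(0,\pi)$ (the point $\beta_*$ being omitted if $r\le0$).

If $r>0$, Lemma \ref{L2} applies with $J=2\pi$, $a=r/2$ and $b=0$. If $r\le0$, the two half-lines contribute at most $\pi+\vartheta_2-\vartheta_1$ and $\pi+\vartheta_1$. The lemma then applies with $J=2\pi+\vartheta_2$, $b=1$ and any $a>0$. In both situations the bound on the number of zeros is less than $2$.

\smallskip\emph{Case (C).} Here $L\psi\le0$ whenever $\psi\ge0$ and $\psi(0)=0$. For $\beta\in(\beta_*,1]$, the function $P(\zeta_0,\beta)$ is nonnegative and vanishes at $\tau=0$, because $p(0)=\ell$. Since $d>0$ and $\gamma<\ell$, \eqref{HC} gives $H_0(\beta)<0$.

The function $\epsilon W/(\zeta-\zeta_\tau)=\epsilon mW/\Lambda$ is real and nonzero at $\tau=0$. Its imaginary part is negative for $\tau>0$, and is of exact order $\tau$ as $\tau\to0$. So the last term of \eqref{Q} lies in $\C^+$ for $r<-1$, and is real and nonzero for $r=-1$. Hence $Q\ne0$ and $\im Q\ge0$, that is, $\arg H\in[\vartheta,\vartheta+\pi]$.

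By Step 2, $Q\to-\kappa d\gamma$ as $\beta\to-\infty$ and $Q\to\kappa d\gamma$ as $\beta\to+\infty$. The two half-lines therefore contribute at most $\vartheta_2-\vartheta_1$ and $\pi+\vartheta_1-\vartheta_2$. Lemma \ref{L2} with $J=\pi$, $a=0$ and $b=2$ gives the bound $3/2$.

\smallskip\emph{Case (B).} We first show that
\begin{equation}\label{edge}
H_0(\beta_*)=0,\qquad H_0(\beta)<0\quad\text{for }\beta_*<\beta\le1 .
\end{equation}
The equality follows by letting $u\uparrow\ell$ in \eqref{eq}, using $0<k\le1/\tau$ and the holomorphy of \eqref{K} at $\tau=\infty$. Consequently, with $\zeta_0=-1/\ell$,
$$H_0(\beta)=-(\beta-\beta_*)\,L\Big(\frac{n\,P(\zeta_0,\beta_*)}{\Lambda(\zeta_0,\beta)}\Big).$$
The positive function $\tau n$ falls short of its limit at infinity by $\int t^2(1-t)(t+\tau)^{-1}\mu(dt)\gtrsim1/(1+\tau)$. By the definition of $L$, it is therefore enough to show that the positive functions $\tau P(\zeta_0,\beta_*)$ and $\tau/\Lambda(\zeta_0,\beta)$ do not exceed their limits at infinity.

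For the first, fix $u\in(\gamma,\ell)$ and write $p=\Gamma_\X(b)$. Then $pb=1-B_\X(p)=B_\Y(q)$, so
$$\frac D\tau=\frac{E_\X}b\,B_\Y[0,q]+E_\Y .$$
As $\tau$ increases, $b$ and $q$ increase. By the remarks after \eqref{dd}, $D/\tau$ is nonincreasing. By \eqref{phys}, $\tau P(-1/u,\beta(u))$ is nondecreasing in $\tau$, and so is its limit as $u\uparrow\ell$.

For the second, note that $\Lambda(\zeta_0,\beta)=\tau(1-\gamma/\ell)+v-\tau(p-\gamma)/\ell$. So we need $v\ge\tau(p-\gamma)/\ell$, which is clear if $\ell=\infty$. Otherwise $\X$ and $\U$ have trivial kernels, and $n_0=1-c$. Chebyshev's inequality gives
$$v\ge c+n\beta_*=\frac{c\tau}{1-c}\int\frac{1-t}{t+\tau}\,\mu(dt)\ge\frac{\tau n}{1-c}.$$
Concavity gives $n/(p-\gamma)=B_\X[\gamma,p]\ge(1-c)/(\ell-\gamma)$. Together these yield $v\ge\tau(p-\gamma)/(\ell-\gamma)$, and \eqref{edge} is proved.

Next, $n/(\tau(1+\tau))$ is the transform of $(1-c)\delta_0+c\delta_1-\mu$. So \eqref{K} gives
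$$LW=(1-\beta)\kappa(c-d)-H_0(\beta).$$
Here $c>d$, because $n>0$ means that $\U$ is not a projection. Put $\xi=\zeta+1/\gamma$, $\xi_0=\zeta_0+1/\gamma\ne0$ and $\xi_\tau=\zeta_\tau+1/\gamma$. For real $x$ we have $\im\big(\xi^2/(\xi-x)\big)=(1-x^2/|\xi-x|^2)\im\zeta$. Hence \eqref{Q} gives
$$\frac{\im(\xi^2Q)}{\im\zeta}=|1-\beta|\,\kappa(c-d)-\frac{H_0(\beta)\,\xi_0^2}{|\zeta-\zeta_0|^2}-L\Big(\frac{\epsilon W\xi_\tau^2}{|\zeta-\zeta_\tau|^2}\Big).$$
At infinity, $W=O(\tau^{-3})$ and $\xi_\tau=O(\tau^{-1})$. So the last $L$ acts on a nonnegative function which is $O(\tau^{-5})$, and its value is at most $0$. By \eqref{edge}, the right side is positive for every real $\beta$. Thus $\arg(\xi^2H)\in(\vartheta,\vartheta+\pi)$. Lemma \ref{L2} with $J=2\pi$, $a=3/2$ and $b=0$ gives the bound $7/4$. This completes Step 3.

\medskip\noindent\emph{Step 4. Continuation of $B$.}
Let $\Omega$ be the set of $\zeta\in\C^+$ for which $H(\zeta,\cdot)$ has a zero $\tilde\beta(\zeta)\in\C^+$. By Step 3 this zero is unique and simple. So $\Omega$ is open and $\tilde\beta$ is holomorphic. If $u\in\C^+$ is close to a point of $(0,\gamma)$, then $\beta(u)\in\C^+$, and $H(-1/u,\beta(u))=0$ by \eqref{eq} and \eqref{phys}. Thus $\Omega\ne\emptyset$, and $\tilde\beta(-1/u)=\beta(u)$ for such $u$.

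Let $\zeta$ tend to a boundary point of $\Omega$ lying in $\C^+$. By Step 3 and the continuity of $H$, the values $\tilde\beta(\zeta)$ can accumulate only at $\beta_*$ or $\infty$. So the function $(\tilde\beta-\beta_*)/(\tilde\beta+i)^2$, extended by $0$ outside $\Omega$, is continuous on $\C^+$. By Rad\'o's theorem it is holomorphic, and hence $\C^+\setminus\Omega$ is discrete. A holomorphic map from a punctured disc to $\C^+$ extends across the puncture with a value in $\C^+$, and by continuity that value is a zero of $H$. Therefore $\Omega=\C^+$.

The function $1-1/\tilde\beta(-1/u)$ is a holomorphic self-map of $\C^+$ which continues $B$. So $\X$ and $\Y$ are of Pick type, and the proof is complete.
\end{proof}

\begin{remark}
The converse of both theorems holds. For the laws in the conclusion, $E_\X/E_\Y$ does not depend on $u$. So $\mu_z=\mu$ for all $z>0$, and $\varphi(f(\U)|\V)$ is constant whenever $f(\U)$ is integrable. For identically distributed $\X$ and $\Y$, the first condition in \eqref{reg} holds by symmetry with $c=1/2$. In that case Theorem \ref{T1} requires only one regression.
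\end{remark}

\begin{remark}
The restriction $-2\le r\le3$ is used only to show that $\X$ and $\Y$ are of Pick type. We do not know whether Theorem \ref{T1} holds for other $r$ without that assumption.
\end{remark}

\end{document}
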